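# Event-triggered Output-feedback Control of Stochastic Non-triangular Interconnected Systems: A Counterexample and a Short Proof under a Coupling Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Sun, Song and Lv states that a decentralized event-triggered output feedback stabilizes stochastic interconnected systems with linearly bounded non-triangular couplings and unknown sensor sensitivity. We show that its stability and convergence claims are false as stated, because its assumptions admit plants that no controller can stabilize. A proof at full strength is therefore impossible. We give a short proof of a corrected theorem for the same observer, control law and triggering rule. It requires a scaled bound on the couplings, suitable gains, small triggering thresholds and fast clocks. The bound holds for triangular couplings of any strength and for sufficiently weak non-triangular ones. The noise intensity is unrestricted, and any sensitivity error bound below one is allowed. Under these conditions, a single inequality gives global asymptotic stability in probability and exponential convergence, both almost surely and in mean square. The absence of Zeno behavior is proved under the original assumptions alone.

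## I. Introduction

Event-triggered control saves communication by transmitting a signal only when its last transmitted value has become too inaccurate [2]. The threshold may itself be generated by a filter [3]. Under output feedback or noise, transmissions can accumulate, so a waiting time is often enforced after each one. Selivanov and Fridman [4] analyze the resulting loop by switching between a sampled-data mode and a threshold mode. Stochastic systems with enforced waiting times are treated in [5], [6].

Uncertainty in the sensor gain is a separate difficulty. Chen, Qian, Sun and Liang [7] handle it by extending the domination design of [8] to two gains and an observer that does not use the output. A stochastic version appears in [9], and large sensitivity errors are considered in [10], [11]. These works assume triangular growth bounds. For an exactly measured output, Choi and Lim [12] replace triangularity by a condition on the scaled perturbation.

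Sun, Song and Lv [1] combine these settings. Their Theorem 2 asserts i) global asymptotic stability in probability, ii) convergence of the states and outputs, and iii) the absence of Zeno behavior. The couplings need only grow at most linearly in the full state.

The present paper establishes the following.

(i) *Counterexamples.* Claims i) and ii) fail under the stated assumptions as soon as one subsystem has order at least two (Proposition 1). For such orders, the gain inequality used in [1] has no solution (Remark 2). Claim iii) is true as stated (Lemma 2).

(ii) *A corrected theorem.* All three claims hold under one further plant condition, Assumption 4, provided that the design parameters are suitably chosen (Theorem 2). The proof treats both triggering errors together as a short delay plus a small input error. The clocks do not enter the Lyapunov function.

(iii) *Sharpness.* Consider subsystems of equal order with common growth bounds. If the order is two, or if the noise bound does not exceed a level set by the drift bounds, the added condition is necessary up to a constant factor (Corollary 1).

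The two-gain argument in Section IV is that of [7], and Assumption 4 is of the type used in [12]. The case distinction in Lemma 3 follows [4]. Estimating the sampling error in mean square is familiar from Mao's work on sampled feedback [13]. No result of these papers or of [1] is used without proof.

## II. Problem Formulation and Preliminaries

The plant of [1] is, for $i=1,\dots,N$ and $k=1,\dots,n_i$,

$$
\begin{aligned}
dx_{i,k}&=\Big(x_{i,k+1}+\sum_{j=1}^N f_{ij,k}(x_j,u_j,t)\Big)dt+\phi_{i,k}^\top(\check x_{i,k})\,dw_i,\\
y_i&=\theta_i(t)\,x_{i,1}.
\end{aligned}\tag{1}
$$

Here $x_{i,n_i+1}:=u_i$ and $\check x_{i,k}=(x_{i,1},\dots,x_{i,k})$. The $w_i$ are standard Wiener processes for a common filtration satisfying the usual conditions. All functions are Borel, and initial values are deterministic.

The first three assumptions are those of [1], written in terms of the known positive bounds.

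**Assumption 1.** $|f_{ij,k}(x_j,u_j,t)|\le\hbar_{ij,k}\|x_j\|$.

**Assumption 2.** $\|\phi_{i,k}(\check x_{i,k})\|\le\ell_{i,k}(|x_{i,1}|+\dots+|x_{i,k}|)$.

**Assumption 3.** $|\theta_i(t)-1|\le\bar\theta_i<1$.

These assumptions do not imply stabilizability.

**Proposition 1.** *Let $n=n_1\ge2$, $1\le k<n$ and $H\ge1$. Take $\phi\equiv0$ and $\theta\equiv1$, and let all couplings vanish except for either*

*(a) $f_{11,k}=-x_{1,k+1}$, or*

*(b) $f_{11,k}=-H^{k+1-n}x_{1,n}$ and $f_{11,n}=Hx_{1,n}$.*

*Both plants satisfy Assumptions 1–3. For neither plant does any output-feedback controller make $x(t)\to0$ in probability from every initial state. In particular, claims i) and ii) of Theorems 1 and 2 of [1] are false.*

*Proof.* The assumptions clearly hold. In case (a), $dx_{1,k}=0$ for every input.

In case (b), put $x_{1,m}=H^{m-n}e^{Ht}$ for $m>k$, and set all other states to zero. This is an unbounded solution with zero inputs and zero outputs. The plant is linear, so adding it to a closed-loop solution gives another closed-loop solution. The two cannot both tend to zero. ∎

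For $L\ge1$, define $\|x\|_L^2=\sum_{j,m}L^{2(1-m)}x_{j,m}^2$. We add the following hypothesis, with constants $\varepsilon>0$ and $L\ge1$.

**Assumption 4.** For all $i,k$,

$$
\Big|\sum_{j=1}^N f_{ij,k}\Big|\le\varepsilon L^k\|x\|_L,\qquad \ell_{i,k}^2\le\varepsilon L .
$$

**Remark 1.** We prove stabilization for an explicit $\varepsilon=\varepsilon_0$ that does not depend on $L$. Plant (a) satisfies Assumption 4 with $\varepsilon=1$ for every $L$, so $\varepsilon_0$ cannot be raised to one when some $n_i\ge2$. Section VI expresses the assumption in terms of the bounds $\hbar_{ij,k}$.

Uniqueness of solutions is not guaranteed by the hypotheses of [1]. Our statements therefore concern every solution, meaning a continuous adapted process continued until it blows up or its events accumulate. If $f$ and $\phi$ are locally Lipschitz, the solution is constructed in the usual way from one event to the next.

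A closed loop with state $\chi$ is *globally asymptotically stable in probability* if for every $r\in(0,1)$ there is a class-$\mathcal{KL}$ function $\omega$ such that every solution satisfies

$$
P\{\|\chi(t)\|\le\omega(\|\chi(0)\|,t)\text{ for all }t\ge0\}\ge r .
$$

We write $\mathcal LV$ for the drift of $V$ in Itô's formula. Diffusion matrices carry the Frobenius norm, and other matrices the operator norm. We use two standard facts [14]. The first is Doob's inequality,

$$
E\sup_{a\le s\le b}\Big\|\int_a^s\Sigma\,dw\Big\|^2\le4E\int_a^b\|\Sigma\|^2ds. \tag{2}
$$

The second is that $\int\Sigma\,dw$ is a martingale on $[0,T]$ whenever $E\big(\int_0^T\|\Sigma\|^2ds\big)^{1/2}<\infty$.

## III. State Observer Design

We use the observer and coordinates of [1], [7], with common gains $L_{i,1}=L$ and $L_{i,2}=M\ge1$. Choose $a_i=(a_{i,1},\dots,a_{i,n_i})^\top$ so that $s^{n_i}+\sum_ka_{i,k}s^{n_i-k}$ is Hurwitz. The observer is

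$$
\dot{\hat x}_{i,k}=\hat x_{i,k+1}-L^ka_{i,k}\hat x_{i,1},\qquad \hat x_{i,n_i+1}:=u_i. \tag{3}
$$

Put

$$
e_{i,k}=\frac{x_{i,k}-\hat x_{i,k}}{L^{k-1}},\qquad z_{i,1}=x_{i,1},\qquad z_{i,k}=\frac{\hat x_{i,k}}{(LM)^{k-1}}\quad(k\ge2).
$$

The vector $X=(e,z)$ is an invertible linear function of $(x,\hat x)$. The controller has access to $z_i^*=(0,z_{i,2},\dots,z_{i,n_i})$.

Subtracting (3) from (1) gives

$$
de_i=\big[L(A_ie_i+a_iz_{i,1})+F_i\big]dt+K_i\,dw_i. \tag{4}
$$

Here $(A_ie_i)_k=e_{i,k+1}-a_{i,k}e_{i,1}$ with $e_{i,n_i+1}:=0$. The $k$th rows of $F_i$ and $K_i$ are $L^{1-k}\sum_jf_{ij,k}$ and $L^{1-k}\phi_{i,k}^\top$. The matrix $A_i$ is Hurwitz, and we let $P_i>0$ solve $A_i^\top P_i+P_iA_i=-4I$.

Let $\bar n=\max_in_i$. Since $L^{1-k}x_{i,k}=e_{i,k}+M^{k-1}z_{i,k}$ for $k\ge2$, we have $\|x\|_L\le2M^{\bar n-1}\|X\|$. Under Assumptions 2 and 4, each entry of $F_i$ has modulus at most $\varepsilon L\|x\|_L$, and each row of $K_i$ has squared norm at most $\bar n\varepsilon L\|x\|_L^2$. Stacking over $i$ gives

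$$
\|F\|\le\nu\varepsilon L\|X\|,\qquad \|K\|^2\le\nu\varepsilon L\|X\|^2,\qquad \nu:=4N\bar n^2M^{2\bar n-2}. \tag{5}
$$

## IV. Decentralized Continuous Output-feedback Control

Let $\kappa_i=(LM)^{n_i}$ and

$$
\psi_i(y,z_i^*)=-b_{i,n_i}y-\sum_{k=2}^{n_i}b_{i,n_i+1-k}z_{i,k}.
$$

The continuous controller of [1] is $u_i=\kappa_i\psi_i(y_i,z_i^*)$, where the $b_{i,k}$ are the coefficients of a Hurwitz polynomial. We choose the polynomial $(s+1)^{n_i}$, so that $b_{i,k}=\binom{n_i}{k}$.

To prepare for triggering, consider more generally

$$
u_i=\kappa_i\big(\psi_i(\vartheta_iz_{i,1},z_i^*)+\eta_i\big),\qquad|\vartheta_i-1|\le\bar\theta_i, \tag{6}
$$

where $\eta_i$ is an input error. Then (1) and (3) give

$$
dz_i=\big[LM\big(B_i(\vartheta_i)z_i+\mathbf r_i\eta_i\big)+Lg_i+D_iF_i\big]dt+D_iK_i\,dw_i. \tag{7}
$$

Here $B_i(\vartheta)$ is the companion matrix of $(s+1)^{n_i}+\vartheta-1$, with ones on the superdiagonal. Also $\mathbf r_i=(0,\dots,0,1)^\top$, $D_i=\operatorname{diag}(1,0,\dots,0)$, and

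$$
g_{i,1}=e_{i,2},\qquad g_{i,k}=M^{1-k}a_{i,k}(e_{i,1}-z_{i,1})\quad(k\ge2).
$$

**Lemma 1.** *For every $\bar\theta_i\in(0,1)$ there is $Q_i>0$ such that $B_i(\vartheta)^\top Q_i+Q_iB_i(\vartheta)\le-I$ whenever $|\vartheta-1|\le\bar\theta_i$.*

The proof is in Appendix I. Now set $V=\sum_i(e_i^\top P_ie_i+z_i^\top Q_iz_i)$ and define, in this order,

$$
\begin{aligned}
p_0&=1+\max_i(\|P_i\|+\|Q_i\|), & c&=2p_0\big(1+\max_i\|a_i\|\big),\\
M&=3+c+c^2/4, & \varepsilon_0&=1/(3p_0\nu).
\end{aligned}\tag{8}
$$

These numbers depend only on $N$ and on the $n_i$, $a_i$ and $\bar\theta_i$.

**Theorem 1.** *Let Assumptions 1–4 hold with $\varepsilon=\varepsilon_0$. Take the gain $L$ from Assumption 4 and the gain $M$ from (8). At every instant at which the inputs have the form (6),*

$$
\mathcal LV\le-L\|X\|^2+LM^2p_0^2\|\eta\|^2. \tag{9}
$$

*In particular, the continuous controller makes the closed loop globally asymptotically stable in probability.*

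*Proof.* We have $\|g_i\|\le(1+\|a_i\|)(\|e_i\|+\|z_i\|)$. By (4), (7) and Lemma 1, the terms of $\mathcal LV$ that do not involve $F$, $K$ or $\eta$ total at most

$$
L\sum_i\Big[-4\|e_i\|^2-M\|z_i\|^2+c\|z_i\|\big(\|e_i\|+\|z_i\|\big)\Big]\le-3L\|X\|^2 .
$$

By (5), the terms in $F$ and $K$ total at most

$$
2p_0\|X\|\|F\|+p_0\|K\|^2\le L\|X\|^2.
$$

The term in $\eta$ is at most

$$
2LMp_0\|X\|\|\eta\|\le L\|X\|^2+LM^2p_0^2\|\eta\|^2.
$$

Adding the three bounds proves (9).

For the continuous controller, $\vartheta_i=\theta_i(t)$ and $\eta=0$. Since $V\le p_0\|X\|^2$, the process $e^{t/p_0}V$ is then a nonnegative supermartingale. Hence $P\{\sup_te^{t/p_0}V>R\}\le V(0)/R$, which gives the stability claim. ∎

**Remark 2.** Both proofs in [1] need $L_{j,1}(1-\|Q\|^2)>0$, where $A_z^\top Q+QA_z=-I$ and $A_z$ is a Hurwitz companion matrix of order $n_j$; see inequality (25) there. This is impossible for $n_j\ge2$. Indeed, the solution of $\dot z=A_zz$ starting at $(1,0,\dots,0)$ satisfies $\dot z_1=z_2$, so

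$$
\|Q\|\ge Q_{11}=\int_0^\infty\|z\|^2dt\ge-\int_0^\infty2z_1z_2\,dt=1 .
$$

Adding the gain inequalities of [1] as hypotheses would thus make its theorems vacuous unless every $n_i=1$. That remaining case is covered by Corollary 1(a).

## V. Decentralized Dynamic Event-triggered Output-feedback Control

### A. The Clock-based Dynamic Triggering Mechanism

Subsystem $i$ transmits two signals, $\sigma=y_i$ and $\sigma=v_i$. Each has its own event times $0=t_0<t_1<\cdots$. Its held value is $\bar\sigma(t)=\sigma(t_l)$ on $[t_l,t_{l+1})$, and its error is $\varpi_\sigma=\sigma-\bar\sigma$. The controller and triggering rule of [1] are

$$
v_i=\kappa_i\psi_i(\bar y_i,z_i^*),\qquad u_i=\bar v_i, \tag{10}
$$

$$
t_{l+1}=\inf\big\{t>t_l:\ \Xi_\sigma\le\rho_\sigma(\varpi_\sigma^2-\alpha_\sigma\|z_i^*\|^2)\ \text{ and }\ \Pi_\sigma\le\underline\Pi_\sigma\big\}, \tag{11}
$$

$$
\dot\Xi_\sigma=-\beta_\sigma\Xi_\sigma+\gamma_\sigma(\alpha_\sigma\|z_i^*\|^2-\varpi_\sigma^2),\qquad\Xi_\sigma(0)>0, \tag{12}
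$$

$$
\dot\Pi_\sigma=-\delta_\sigma(\varpi_\sigma^2+\Pi_\sigma^2),\qquad\Pi_\sigma(t_l)=\bar\Pi_\sigma>\underline\Pi_\sigma. \tag{13}
$$

All parameters are positive. Once a clock reaches $\underline\Pi_\sigma$, we hold it there until its next reset. This changes no event time and prevents the solution of (13) from escaping to $-\infty$. The closed-loop state is $\chi=(x,\hat x,(\Xi_\sigma)_\sigma)$, and the clocks are bounded timers.

### B. Properties of the Triggering Mechanism

We need only two facts about the clocks. First, a running clock satisfies $\frac{d}{dt}\Pi_\sigma^{-1}\ge\delta_\sigma$. Every clock therefore runs down within time

$$
\tau:=\max_\sigma\frac1{\delta_\sigma}\Big(\frac1{\underline\Pi_\sigma}-\frac1{\bar\Pi_\sigma}\Big).
$$

The designer can make $\tau$ arbitrarily small by increasing the $\delta_\sigma$. Second, if $\varpi_\sigma^2\le R$ on $[t_l,t_{l+1})$, then

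$$
t_{l+1}-t_l\ge\frac{\bar\Pi_\sigma-\underline\Pi_\sigma}{\delta_\sigma(R+\bar\Pi_\sigma^2)}. \tag{14}
$$

**Lemma 2.** *Let Assumptions 1–3 hold, and let the gains, controller coefficients and triggering parameters be arbitrary. Then every solution is almost surely global, with finitely many events in each bounded interval. Moreover, $E\sup_{t\le T}\|X(t)\|^2<\infty$ for every $T$.*

The proof is in Appendix II. Next let

$$
\alpha=\max_\sigma\alpha_\sigma,\qquad\gamma=\max_\sigma\gamma_\sigma,\qquad\beta=\min_\sigma\beta_\sigma,\qquad\rho=\min_\sigma\rho_\sigma,
$$

and define two processes for the analysis:

$$
\dot W=-\beta W+\gamma\alpha\|X\|^2,\qquad W(0)=\max_\sigma\Xi_\sigma(0),
$$

$$
\Delta(t)=\sup_{(t-2\tau)^+\le s\le t}\|X(t)-X(s)\|.
$$

Variation of constants shows that $W>0$, that $\Xi_\sigma\le W$, and that $W(s)\le e^{\beta(t-s)}W(t)$ for $s\le t$.

In the rest of this section we assume $\alpha,\tau\le1$. The letters $C,C_1,C_2,C_3$ denote positive constants determined by the known bounds, the gains, and $\beta,\gamma,\rho$. They do not depend on $\alpha$, $\tau$, time or the solution.

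**Lemma 3.** *Under Assumption 3, the triggered inputs (10) have the form (6) at every instant, with*

$$
\|\eta\|^2\le C\big(\alpha\|X\|^2+W+\Delta^2\big). \tag{15}
$$

*Proof.* Put $q=(\alpha\|X\|^2+W/\rho)^{1/2}$. For each signal $\sigma$ and each $t$,

$$
|\bar\sigma(t)-\sigma(s)|\le q(t)\quad\text{for some }s\in[(t-\tau)^+,t]. \tag{16}
$$

To see this, let $t\in[t_l,t_{l+1})$. If $t\le t_l+\tau$, take $s=t_l$. Otherwise the clock has run down and no event has occurred, so the first inequality in (11) fails at $t$. Then $|\varpi_\sigma(t)|\le q(t)$, and we take $s=t$.

Apply (16) to $v_i$ at time $t$ to obtain $s$. Apply it again to $y_i$ at time $s$ to obtain $s'$. Both times lie in $[(t-2\tau)^+,t]$. With $\vartheta_i=\theta_i(s')$, we get

$$
\begin{aligned}
|u_i(t)-v_i(s)|&\le q(t),\\
|\bar y_i(s)-\vartheta_iz_{i,1}(t)|&\le q(s)+2\Delta(t),\\
\|z_i^*(s)-z_i^*(t)\|&\le\Delta(t).
\end{aligned}
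$$

Since $\psi_i$ is linear, (6) holds with $|\eta_i|\le C\big(q(t)+q(s)+\Delta(t)\big)$. Finally,

$$
q(s)^2\le2\alpha\|X(t)\|^2+2\Delta(t)^2+e^\beta W(t)/\rho,
$$

which gives (15). ∎

The key point is that a past value of $\theta_i$ is itself an admissible sensitivity, so $\theta_i$ need not be continuous. We use the lemma only for pointwise bounds, and no measurable choice of $s$ or $s'$ is required.

**Remark 3.** The argument in [1] uses $\varpi_\sigma^2\le\alpha_\sigma\|z_i^*\|^2+\Xi_\sigma/\rho_\sigma$ on whole inter-event intervals. This can fail while a clock is running.

Take a double integrator with $f=\phi=0$, $\theta=1$, $\hat x(0)=0$ and $x(0)=(0,R)$. Until the next sensor event, $u=0$, $\hat x=0$ and $\varpi_y=Rt$. As $R\to\infty$, the inequality fails after a time $O(R^{-1})$, whereas the clock runs down at a time of order $R^{-2/3}$. The same example shows that no positive dwell time is valid for all initial states.

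### C. Decentralized Dynamic Event-triggered Control Scheme

**Theorem 2.** *Let Assumptions 1–4 hold with $\varepsilon=\varepsilon_0$, and take the gains as in Theorem 1. Fix any positive $\beta_\sigma,\gamma_\sigma,\rho_\sigma$. There are $\alpha_0,\tau_0>0$ such that, whenever $\alpha\le\alpha_0$ and $\tau\le\tau_0$, the closed loop (1), (3), (10)–(13) has the following properties.*

*i) It is globally asymptotically stable in probability.*

*ii) All plant states and outputs tend to zero exponentially, both almost surely and in mean square.*

*iii) There is no Zeno behavior. On almost every path, the inter-event times have a positive lower bound, which may depend on the path.*

*Proof.* We derive two estimates and then choose $\alpha_0$ and $\tau_0$ to combine them.

*Part I. Stability analysis.* By (9) and (15),

$$
\mathcal LV\le-\|X\|^2+C_1\big(\alpha\|X\|^2+W+\Delta^2\big).
$$

Let $U=V+(C_1+1)W/\beta$, which is bounded above and below by positive multiples of $\|X\|^2+W$. With $C_2=C_1+\gamma(C_1+1)/\beta$, we obtain the first estimate:

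$$
\mathcal LU\le-(1-C_2\alpha)\|X\|^2-W+C_1\Delta^2. \tag{17}
$$

Fix $\lambda\in(0,\min\{1,\beta\})$ so small that $2\lambda U\le\frac12\|X\|^2+W$. For $T>0$ write

$$
J(\xi)=E\int_0^Te^{\lambda t}\xi(t)\,dt.
$$

Both $J(U)$ and $J(\Delta^2)$ are finite by Lemma 2.

Write (4) and (7) together as $dX=G\,dt+\Sigma\,dw$. By (5) and (15), $\|G\|^2+\|\Sigma\|^2\le C(U+\Delta^2)$. With $t'=(t-2\tau)^+$,

$$
\Delta(t)\le\int_{t'}^t\|G\|\,ds+2\sup_{t'\le s\le t}\Big\|\int_{t'}^s\Sigma\,dw\Big\|.
$$

The Cauchy–Schwarz inequality and (2) give $E\Delta(t)^2\le C\int_{t'}^tE(U+\Delta^2)\,ds$. Multiply by $e^{\lambda t}$, integrate over $[0,T]$, and exchange the integrals. Since $\int_s^{s+2\tau}e^{\lambda t}dt\le2e^2\tau e^{\lambda s}$, we obtain the second estimate:

$$
J(\Delta^2)\le C_3\tau\big(J(U)+J(\Delta^2)\big). \tag{18}
$$

*Part II. Choice of the triggering parameters.* Set

$$
\alpha_0=\min\Big\{1,\frac1{2C_2}\Big\},\qquad\tau_0=\min\Big\{1,\frac{\lambda}{C_3(\lambda+2C_1)}\Big\}.
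$$

Then (17) and (18) yield

$$
\mathcal LU\le-2\lambda U+C_1\Delta^2,\qquad 2C_1J(\Delta^2)\le\lambda J(U).
$$

The stochastic integrand in $d(e^{\lambda t}U)$ is bounded by $Ce^{\lambda t}\|X\|^2$, so by Lemma 2 its integral is a martingale. Hence, for every stopping time $S\le T$,

$$
E\,e^{\lambda S}U(S)\le U(0)+E\int_0^Se^{\lambda t}\big(C_1\Delta^2-\lambda U\big)dt.
$$

Taking $S=T$ gives $0\le U(0)-C_1J(\Delta^2)$. For general $S$, the right-hand side is at most $U(0)+C_1J(\Delta^2)$. Therefore

$$
E\,e^{\lambda S}U(S)\le2U(0)\quad\text{for every bounded stopping time }S. \tag{19}
$$

All three conclusions follow from (19). Let $Z=\sup_{t\ge0}e^{\lambda t}U(t)$. Taking $S$ constant, and then stopping when $e^{\lambda t}U$ first reaches $R$, gives

$$
EU(t)\le2U(0)e^{-\lambda t},\qquad P\{Z>R\}\le2U(0)/R. \tag{20}
$$

In particular $Z<\infty$ almost surely. Since $|y_i|\le2|x_{i,1}|$, this proves ii).

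Apply (16) first to $y_i$ and then to $v_i$. It shows that $\sigma^2$, $\bar\sigma^2$ and $\varpi_\sigma^2$ are all at most $CZe^{-\lambda t}$. Together with (14), this proves iii).

Since $\lambda<\beta$, integrating (12) now gives $|\Xi_\sigma(t)|\le CZe^{-\lambda t}$. By (20), with probability at least $r$,

$$
\|X(t)\|^2+\sum_\sigma|\Xi_\sigma(t)|\le\frac{C}{1-r}\Big(\|X(0)\|^2+\sum_\sigma\Xi_\sigma(0)\Big)e^{-\lambda t}\quad\text{for all }t\ge0.
$$

This proves i). ∎

**Remark 4.** Two side conditions of [1] are not needed here: the inequality $\rho_\sigma>(1-\gamma_\sigma)/\beta_\sigma$, and the further restriction on $\bar\theta_i$ imposed in the gain selection there. The bound $\tau\le\tau_0$ has no counterpart in [1]. It constrains only the design and excludes no plant.

## VI. Verification of the Coupling Bound

Since $\|x_j\|\le L^{n_j-1}\|x\|_L$, Assumption 1 implies Assumption 4 with $\varepsilon=\varepsilon_0$ whenever

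$$
\sum_j\hbar_{ij,k}L^{n_j-1-k}\le\varepsilon_0\quad\text{and}\quad\ell_{i,k}^2\le\varepsilon_0L\qquad\text{for all }i,k. \tag{21}
$$

For any given orders, noise bounds and sensitivity bounds, Theorem 2 therefore covers all sufficiently weak non-triangular couplings. Two classes admit a more precise statement.

**Corollary 1.** *Let Assumptions 1–3 hold.*

*(a) Suppose that the couplings are triangular, meaning $|f_{ij,k}|\le\hbar_{ij,k}\|\check x_{j,\min\{k,n_j\}}\|$. This is automatic when every $n_i=1$. Then Theorem 2 applies for all large $L$, whatever the sizes of $\hbar_{ij,k}$ and $\ell_{i,k}$.*

*(b) Suppose that $n_i=n\ge2$, $\hbar_{ij,k}=\hbar_k$ and $\ell_{i,k}=\ell$ for all indices. Put*

$$
H=\max\{1,\hbar_n,\ell^2\},\qquad\mu=\max_{k<n}\hbar_kH^{n-1-k}.
$$

*If $\mu\le(\varepsilon_0/N)^{n-1}$, then Theorem 2 applies. If $\mu\ge1$, and either $n=2$ or $\ell^2\le\max\{1,\hbar_n\}$, then some plant with these bounds cannot be stabilized by any output feedback.*

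*Proof.* (a) Here $|\sum_jf_{ij,k}|\le L^{k-1}\|x\|_L\sum_j\hbar_{ij,k}$. It suffices to take $L\ge1$ with $\varepsilon_0L$ at least as large as every $\sum_j\hbar_{ij,k}$ and every $\ell_{i,k}^2$.

(b) Let $\varepsilon_1=\varepsilon_0/N<1$ and $L=H/\varepsilon_1$. Then $\hbar_n/L\le\varepsilon_1$ and $\ell^2\le\varepsilon_1L$. For $k<n$,

$$
\hbar_kL^{n-1-k}\le\mu\,\varepsilon_1^{k+1-n}\le\varepsilon_1^k\le\varepsilon_1.
$$

Thus (21) holds.

If instead $\mu\ge1$, choose $k<n$ with $\hbar_k\ge H^{k+1-n}$. When $n=2$ or $H=1$, we have $\hbar_k\ge1$, so plant (a) of Proposition 1 obeys the bounds. Otherwise $H=\hbar_n$, and plant (b) obeys them. ∎

For second-order subsystems, $\mu=\hbar_1$. In that case only the coupling in the first equation has to be small.

## VII. Conclusion

The stability and convergence claims of the main theorem of [1] are false under its assumptions, while its exclusion of Zeno behavior is correct. With a scaled coupling bound, suitable gains, small thresholds and fast clocks, the same control scheme has all three properties and converges exponentially. The proof rests on the dissipation inequality (9) and the delay representation (16). The constant $\varepsilon_0$ is conservative, and we have not determined the exact stabilizability threshold between the two bounds of Corollary 1(b).

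## Appendix I

*Proof of Lemma 1.* Drop the index $i$, fix $\vartheta$, and write $\partial=d/dt$. Along $\dot z=B(\vartheta)z$ we have $z_k=\partial^{k-1}z_1$ and $(\partial+1)^nz_1=(1-\vartheta)z_1$. Put $r=\bar\theta^{1/n}<1$ and

$$
\zeta_k=r^{1-k}(\partial+1)^{k-1}z_1,\qquad k=1,\dots,n+1.
$$

Then $\zeta=(\zeta_1,\dots,\zeta_n)^\top=\Gamma z$, where $\Gamma$ is triangular, invertible and independent of $\vartheta$. Moreover, $\dot\zeta_k=-\zeta_k+r\zeta_{k+1}$ for $k\le n$, and $|\zeta_{n+1}|=|1-\vartheta||z_1|/\bar\theta\le|\zeta_1|$. By the Cauchy–Schwarz inequality,

$$
\frac d{dt}\|\zeta\|^2=-2\|\zeta\|^2+2r\sum_{k=1}^n\zeta_k\zeta_{k+1}\le-2(1-r)\|\zeta\|^2.
$$

Hence $Q=\dfrac{\|\Gamma^{-1}\|^2}{2(1-r)}\,\Gamma^\top\Gamma$ has the required property. ∎

## Appendix II

*Proof of Lemma 2.* The argument uses only the linearity of the observer and controller, so the gains may also differ between subsystems.

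Let $Y(t)=\sup_{s\le t}\|X(s)\|$. A held value is a past value of its signal. Hence $|\bar y_i|$, $|v_i|$, $|u_i|$ and $|\varpi_\sigma|$ are all at most $CY(t)$. By (14), events cannot accumulate while $X$ stays bounded. The solution therefore exists up to $S_R=\inf\{t:\|X(t)\|\ge R\}$ for every $R>\|X(0)\|$.

By Assumptions 1 and 2, the drift and diffusion of $X$ are also bounded by $CY(t)$. Put $m(t)=E\,Y(t\wedge S_R)^2$. The Cauchy–Schwarz inequality and (2) give

$$
m(t)\le3\|X(0)\|^2+C(1+T)\int_0^tm(s)\,ds,\qquad t\le T.
$$

Gronwall's inequality bounds $m(T)$ independently of $R$. Thus $P\{S_R\le T\}\le m(T)/R^2\to0$ as $R\to\infty$, which excludes both explosion and accumulation of events. Monotone convergence gives $E\,Y(T)^2<\infty$. ∎
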